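# On the Near-Optimality of Sampled Recommendation Pairs for Identifying the Best Item under Independent Additive Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender that questions its user must decide what to ask and when to stop. Viappiani and Boutilier showed that, with noiseless responses, an optimal recommendation set is the best single choice query. The best *sequence* of queries is the solution of a partially observable Markov decision process, and myopic policies can be arbitrarily far from it.

We show that a simple strategy approximates the optimal sequential policy in a broad class of problems. Utility is additive over $d$ attributes whose priors are independent but otherwise arbitrary, and the catalogue is any set of $n$ items. A query assesses one attribute at a cost of at least 1, and failing to recommend the user's best item incurs a penalty $m$. The strategy samples two utility functions and computes their two best items. If these differ, it proposes an attribute on which the samples disagree about the pair. We prove that its expected loss is within a factor $O(\log^6(nm)\log d)$ of that of the optimal adaptive policy. It uses $2m+1$ posterior samples and as many item optimizations.

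For linear utilities with atomless priors, we extend the result to pairwise comparisons with constant noise. For finitely supported priors and integer utilities, we also obtain a polylogarithmic approximation for identifying the best item with certainty, where a logarithmic factor is unavoidable unless NP = RP.

*Keywords:* preference elicitation, value of information, Bayesian inference, minimax regret, additive utility, approximation algorithms.

## 1. Introduction

Each question a recommender asks takes some of its user's time and attention. A good elicitation policy reaches the right recommendation while leaving most of the utility function unexamined. Which parts can be skipped depends on the catalogue, the prior and the answers received so far.

Viappiani and Boutilier [24] settled the one-step form of this problem: under noiseless responses, the best set of $k$ items to recommend is also the most informative choice query of size $k$. They note that a sequential criterion is generally more effective, but that the corresponding POMDP [5] is impractical to solve. They also ask for query-complexity analyses of simple elicitation heuristics, for Bayesian strategies suited to configuration problems, and for methods that combine probabilities with minimax regret. This article addresses these questions for additive utilities with independent priors.

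### 1.1. Myopic and Sequential Elicitation

Queries can complement one another. Two queries may each be worthless alone and decisive together. An answer may also matter only because it shows which attribute to examine next. Myopic value of information overlooks the first effect, and a fixed questionnaire cannot exploit the second.

Our strategy joins two heuristics that appear in [24]. The first builds a recommendation set from the best items of sampled utility functions. The second is the *current solution strategy* [6], which asks about the parameters that bear on the comparison of two rival items. We draw the rivals by sampling and choose the parameter by a randomized ranking rule.

### 1.2. Our Contributions

Throughout, utility is additive and attributes are independent. The goal is to recommend the best item exactly, with ties resolved by a fixed order.

- **Near-optimal sequential elicitation (Theorem 7).** When each query assesses one attribute, the strategy approximates the optimal policy within $O(\log^6(nm)\log d)$. The priors may be discrete, continuous, multimodal or heavy-tailed. The catalogue is accessed only by optimizing and evaluating known utility functions, so it may be given by configuration constraints.
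- **A structural result (Lemma 6).** While the best item is in doubt, the proposed attribute has an inverse-polylogarithmic chance of being assessed by any given policy that is sufficiently accurate. Our costs can therefore be charged to an optimal policy without computing it.
- **Choice queries (Corollary 8).** For linear utilities with atomless priors, noisy pairwise comparisons suffice. They compete, up to a factor $r\cdot\mathrm{polylog}(ndm)$ and one additional query, with choice sets of any size whose items differ in at most $r$ attributes.
- **Certain identification (Theorem 9).** For finite supports and integer utilities, a second phase based on pairwise max regret removes all error and retains a polylogarithmic ratio.

To our knowledge, these are the first approximation ratios for this problem that are polylogarithmic in both $n$ and $d$ without restrictions on the marginal distributions. The results are asymptotic, and the constants in our proofs are very large.

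### 1.3. Outline

Section 2 presents the model and earlier work. Section 3 treats the Bayesian problem, and Section 4 treats elicitation to zero minimax regret. Section 5 discusses limitations and open problems, and Section 6 concludes.

## 2. Background

### 2.1. Additive Utility Models

Let $X$ be a set of $n\ge2$ items. A user is described by a *profile* $w=(w_1,\dots,w_d)$, with $d\ge2$, and has utility

$$u(x;w)=b(x)+\sum_{i=1}^d u_i(x;w_i).$$

The real-valued functions $b$ and $u_i$ are known. We call $w_i$ the value of attribute $i$. It may be a weight, a table of local utilities, or a whole factor of a generalized additive model. The prior is a product measure $\mu=\mu_1\otimes\dots\otimes\mu_d$ on standard Borel spaces, and all functions are measurable.

Fix an order on $X$, and let $x^*(w)$ be the first maximizer of $u(\cdot\,;w)$. The *disagreement* of two profiles about items $x,y$ on attribute $i$ is

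$$\Delta_i^{xy}(w,w')=[u_i(x;w_i)-u_i(y;w_i)]-[u_i(x;w_i')-u_i(y;w_i')].$$

It depends only on $w_i$ and $w'_i$.

**Observation 1.** *If $x^*(w)=x$ and $x^*(w')=y\ne x$, then $\sum_i\Delta_i^{xy}(w,w')>0$.*

**Proof.** The sum equals $[u(x;w)-u(y;w)]+[u(y;w')-u(x;w')]$, and both terms are nonnegative. If both vanished, each of $x,y$ would precede the other. □

### 2.2. Elicitation Policies

*Assessing* attribute $i$ reveals $w_i$ and costs $c_i\ge1$.

**Definition 1.** A *policy* $\pi$ assesses distinct attributes adaptively, then stops and recommends an item. Let $C$ be the set assessed and $\hat x$ the recommendation. For an integer penalty $m\ge1$, define

$$\mathrm{cost}(\pi)=\mathbb E\sum_{i\in C}c_i,\qquad \mathrm{err}(\pi)=P(\hat x\ne x^*(w)),\qquad \mathrm{Loss}_m(\pi)=\mathrm{cost}(\pi)+m\cdot\mathrm{err}(\pi).$$

A randomized policy is a mixture of deterministic ones. The *transcript* of a run consists of its queries and answers.

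**Observation 2.** *Run a deterministic policy on $w\sim\mu$.*

*(a) Given the transcript, the unassessed attributes have their prior law. Replacing them by independent prior draws therefore preserves the joint law of the profile and the transcript.*

*(b) If $\mathbb E e^{Y_i(w_i)}\le1$ for each $i$, then $\mathbb E\exp\big(\sum_{i\in C}Y_i(w_i)\big)\le1$.*

*(c) The event $i\in C$ is independent of $w_i$.*

**Proof.** Each query is determined by the earlier answers, so (a) follows by induction. By (a), the successive products of the factors $e^{Y_i}$ form a supermartingale, which gives (b). Whether $i$ is ever assessed is a function of the other attributes, which gives (c). □

Every posterior is thus an instance of the same model, with the known attributes absorbed into $b$.

### 2.3. Conditioning and Entropy

We use three standard facts. Part (b) is a form of Shearer's inequality [10].

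**Lemma 3.**

*(a) If $Y$ is bounded, $\mathbb Ee^Y\le1$ and $P(A)>0$, then $\mathbb E[Y\mid A]\le\ln(1/P(A))$.*

*(b) Let $\nu$ be a law on profiles, and let $J$ be a random set with $P(i\in J)\le\beta$ for all $i$. Then the marginals on $J$ satisfy $\mathbb E\,\mathrm{KL}(\nu_J\|\mu_J)\le\beta\,\mathrm{KL}(\nu\|\mu)$.*

*(c) A distribution $p$ on $X$ with $q=1-\sum_xp_x^2>0$ has entropy at most $q\ln(en/q)$.*

**Proof.** Part (a) is Jensen's inequality.

For (b), the chain rule writes $\mathrm{KL}(\nu\|\mu)=\sum_ik_i$, where $k_i$ is the expected divergence from $\mu_i$ of the law of $w_i$ given $w_1,\dots,w_{i-1}$. By convexity, conditioning on fewer coordinates cannot increase this term. Hence $\mathrm{KL}(\nu_J\|\mu_J)\le\sum_{i\in J}k_i$.

For (c), put $t=1-\max_xp_x\le q$. The entropy is at most $t\ln(e/t)+t\ln n$, which is increasing in $t$ on $(0,1]$. □

### 2.4. Related Approaches

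Myopic Bayesian elicitation was developed by Chajewska, Koller and Parr [8]. Astudillo et al. [2] prove asymptotic convergence rates for the recommendation-set rule of [24], but not a ratio against the optimal sequential policy. Sequential value of information is intractable in general [17].

Greedy methods for general diagnosis problems achieve ratios logarithmic in the number of hypotheses, or in the inverse of their smallest probability [9, 11, 16]. In our setting a hypothesis is a whole profile. Even for binary attributes, these ratios are at least linear in $d$.

The closest results concern stochastic function evaluation.

- Deshpande, Hellerstein and Kletenik [12] give a 3-approximation for evaluating a linear threshold function of independent bits, which is the error-free case of our problem with two items. They also approximate the cost of ranking all the items, which can be far higher than the cost of finding the best one.
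- Ghuge, Gupta and Nagarajan [14] treat several halfspaces, with a ratio polynomial in their number.
- Blanc, Lange and Tan [4] use the inequality of [19] to obtain an overhead proportional to total influence. That quantity can be of order $\sqrt d$ with only two items.
- Megow and Schlöter [18] find a set of minimum total weight, together with its weight. Their ratio depends on a balance parameter of the distributions.

In a different model, Sellke and Valiant [22] prove that Thompson sampling is 2-competitive for mistakes with independent arms. Our items may share attributes in any pattern, so their utilities can be strongly dependent.

Several ingredients below have precedents. Querying when two posterior samples disagree is the idea of query by committee [23], and is related to top-two sampling [20]. Charging queries to an optimal query set is the witness-set method [7]. Combining two independent runs to show that some input must be read often is an argument used by Benjamini, Schramm and Wilson [3]; see also [21]. For balanced Boolean functions it gives a read probability of order $d^{-1/2}$. Our main lemma uses additivity to obtain an inverse-polylogarithmic probability, and shows how to sample such an input.

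## 3. Bayesian Elicitation with Sampled Recommendation Pairs

We define the strategy in Section 3.1 and prepare its analysis in Section 3.2. Section 3.3 contains the main result. Examples and the extension to choice queries follow.

### 3.1. The Sampled Pair Strategy

**Definition 2.** A *trial* consists of the following steps.

1. Draw independent profiles $w,w'$ from the current posterior. Compute $x=x^*(w)$ and $y=x^*(w')$. If $x=y$, the trial ends.
2. Rank the unassessed attributes by decreasing $|\Delta_i^{xy}(w,w')|$, breaking ties by index. *Propose* the attribute of rank $j$ with probability proportional to $1/j$.
3. If $i$ is proposed, assess it with probability $1/c_i$, and update the posterior.

The *sampled pair strategy* $\mathrm{SPS}_m$ performs $m$ trials. It then recommends the best item of one further posterior sample.

Let $q_t$ be the probability, under the posterior after $t$ trials, that two independent profiles have different best items.

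**Proposition 4.** *We have $\mathrm{cost}(\mathrm{SPS}_m)=\sum_{t<m}\mathbb Eq_t$, and $\mathbb Eq_t$ is nonincreasing. Moreover, $\mathrm{err}(\mathrm{SPS}_m)\le\mathrm{cost}(\mathrm{SPS}_m)/m$.*

**Proof.** Trial $t+1$ makes a proposal with probability $q_t$, and each proposal has expected cost 1. The posterior law of the best item is a martingale, and $q_t$ is a concave function of it. Hence $\mathbb Eq_t$ is nonincreasing. Finally, $\mathrm{err}(\mathrm{SPS}_m)=\mathbb Eq_m$. □

### 3.2. Properties of Disagreement

The following parameters are used only in the analysis:

$$L=\ln(2000\,n^2m),\qquad \eta=\frac1{10^5L},\qquad M=\frac4\eta,\qquad \gamma=\frac1{128L},\qquad \tau=\frac{\gamma}{10^4M}.$$

Note that $M\ge L$ and $\tau\le\eta$.

Since we assume nothing about moments, we give each pair of items its own scale. Fix $x,y$ and independent $w,w'\sim\mu$, and omit the superscripts. The variables $\Delta_i(w,w')$ are independent and symmetric.

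If $\sum_iP(\Delta_i\ne0)>M$, choose $s=s^{xy}>0$, by continuity, so that the functions

$$g_i=\min\{\Delta_i^2/s^2,\,1\}$$

satisfy $\sum_i\mathbb Eg_i(w,w')=M$. Otherwise set $s=0$ and $g_i=\mathbf 1\{\Delta_i\ne0\}$. We use the same scale for $(x,y)$ and $(y,x)$.

In both cases $g_i$ is a nondecreasing function of $|\Delta_i|$ with values in $[0,1]$, and $\sum_i\mathbb Eg_i\le M$.

Let $R$ be a random set, independent of all profiles, that contains each attribute independently with probability $\eta$.

**Lemma 5.** *Fix $x,y$ and independent $w,w'\sim\mu$. Evaluate $\Delta_i$ and $g_i$ at $(w,w')$.*

*(a) $\mathbb E\exp\big(\sum_ig_i-2M\big)\le1$. In particular, $P(\sum_ig_i>3M)\le e^{-L}$.*

*(b) For every fixed set $A$, $\;P\big(\sum_{i\in R\cup A}\Delta_i\le-s/2\big)\ge1/20$.*

*(c) Let $D$ be the set assessed by a deterministic policy run on $w$. For every fixed set $U$ and sign $\sigma\in\{-1,1\}$,*

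$$P\Big(\sum_{i\in D\cap U}g_i\le\gamma\ \text{ and }\ \sigma\!\!\sum_{i\in D\cap U}\!\Delta_i>s/8\Big)\le e^{-L}.$$

**Proof.** (a) Use independence and $e^z\le1+2z$ on $[0,1]$, followed by Markov's inequality.

(b) If $s=0$, symmetry gives probability at least $1/2$. Suppose $s>0$. The sum $\sum_{i\in R}g_i$ has mean 4 and variance at most 4. By Chebyshev's inequality, it is at least 1 with probability at least $5/9$. In that event $V=\sum_{i\in R\cup A}\Delta_i^2\ge s^2$.

Given $R$ and the magnitudes $|\Delta_i|$, the signs are independent and uniform. The sum $S=\sum_{i\in R\cup A}\Delta_i$ then has second moment $V$ and fourth moment at most $3V^2$. The Paley–Zygmund inequality gives $P(S^2\ge V/4)\ge3/16$. By symmetry, the required probability is at least $\frac59\cdot\frac3{32}>\frac1{20}$.

(c) Since $\gamma<1$, the first condition implies $\sum_{i\in D\cap U}\Delta_i^2\le\gamma s^2$. The event is therefore empty if $s=0$.

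Otherwise put $\lambda=1/(8\gamma s)$. By symmetry and $\cosh z\le e^{z^2/2}$, the variable

$$Y_i=\mathbf 1\{i\in U\}\big(\sigma\lambda\Delta_i-\lambda^2\Delta_i^2/2\big)$$

satisfies $\mathbb Ee^{Y_i}\le1$. Apply Observation 2(b), treating $(w_i,w_i')$ as a single attribute value. On the event in question, $\sum_{i\in D}Y_i\ge1/(128\gamma)=L$. Markov's inequality completes the proof. □

### 3.3. The Connection between Sampled Pairs and Optimal Policies

Define

$$K_0=\frac{90M(1+\ln d)}{\gamma\tau^2}=O\big(\log^6(nm)\log d\big).$$

**Lemma 6 (Overlap).** *Consider an instance with at most $d$ attributes. Let $\lambda_i$ be the probability that a trial proposes attribute $i$, and put $q=\sum_i\lambda_i$. Let $\pi$ be a deterministic policy with error $\varepsilon$ that assesses attribute $i$ with probability $\delta_i$. Then*

$$q\le K_0\sum_i\lambda_i\delta_i+1000\,\varepsilon+\frac1m .$$

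The idea is as follows. If two independent runs of $\pi$ recommend different items, the attributes examined by both runs must account for the difference. Rarely examined attributes cannot do this reliably, because a recommendation carries only about $\log n$ bits of information about the profile. Frequently examined attributes must therefore contribute, which forces them to be prominent in the ranking.

**Proof.** We may assume $q\ge1/m$ and $\varepsilon\le q/1000$, since otherwise the claim is immediate.

Let $w,w',w''\sim\mu$ and $R$ be independent. Run $\pi$ on $w$ and on $w'$. Denote the assessed sets by $C,C'$ and the recommendations by $x,y$. Let $p$ be the law of the recommendation, $h$ its entropy, and $\hat q=P(x\ne y)$. Then

$$\hat q\ge q-2\varepsilon\ge0.998\,q,\qquad h\le L\hat q, \tag{1}$$

where the second inequality follows from Lemma 3(c).

Define the set of frequently assessed attributes and, for each item $z$ with $p_z>0$, the set of attributes associated with $z$:

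$$H=\{i:\delta_i\ge\tau^2\},\qquad A_z=\{i\notin H:P(i\in C\mid x=z)\ge\tau\}.$$

For $i\notin H$, we have $\tau P(i\in A_y)\le\delta_i<\tau^2$. Hence

$$P(i\in A_y)\le\tau\quad\text{for all }i,\qquad P(i\in C'\cup A_y)\le2\tau\quad\text{for }i\notin H. \tag{2}$$

Below, $\Delta_i$, $g_i$ and $s$ refer to the pair $(x,y)$.

*Step 1: combining the runs.* Enlarge the assessed sets to

$$D=C\cup A_x\cup R\cup H,\qquad D'=C'\cup A_y\cup R\cup H.$$

Given $R$, each is the set assessed by a deterministic policy, which runs $\pi$ and then asks some further questions. Form two profiles:

- $a$ equals $w$ on $D$, equals $w'$ on $D'\setminus D$, and equals $w''$ elsewhere;
- $a'$ equals $w'$ on $D'$, equals $w$ on $D\setminus D'$, and equals $w''$ elsewhere.

Given $R$, the profile that equals $w'$ on $D'$ and $w''$ elsewhere has law $\mu$, by Observation 2(a). It is also independent of $w$. A second use of Observation 2(a) shows that $(a,x)$ has the law of $(w,x)$. Likewise, $(a',y)$ has the law of $(w',y)$. Outside an event of probability at most $4\varepsilon$, therefore,

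$$x^*(w)=x^*(a)=x,\qquad x^*(w')=x^*(a')=y. \tag{3}$$

The profiles $a,a'$ agree outside $D\cap D'$, and equal $w,w'$ on it. If (3) holds and $x\ne y$, Observation 1 gives

$$\sum_{i\in D\cap D'}\Delta_i(w,w')>0. \tag{4}$$

We partition $D\cap D'$ into three sets:

$$J=R\cup(A_x\cap A_y),\qquad H\setminus R,\qquad Z=\big[(C\cup A_x)\cap(C'\cup A_y)\big]\setminus(H\cup J).$$

*Step 2: the contribution of $J$ is often negative.* Let $\nu^z$ be the law of $w$ given $x=z$, so that $\mathrm{KL}(\nu^z\|\mu)=\ln(1/p_z)$. Given $(x,y,R)$, the pair $(w_J,w'_J)$ has law $\nu^x_J\otimes\nu^y_J$. Its divergence from $\mu_J\otimes\mu_J$ is

$$\kappa=\mathrm{KL}(\nu^x_J\|\mu_J)+\mathrm{KL}(\nu^y_J\|\mu_J).$$

Given $x$, each attribute lies in $J$ with probability at most $\eta+\tau\le2\eta$, by (2). The same holds given $y$. Lemma 3(b) and (1) yield $\mathbb E\kappa\le4\eta L\hat q$.

By Pinsker's inequality, the two laws are within total variation distance $\sqrt{\kappa/2}$. By the Cauchy–Schwarz inequality,

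$$\mathbb E\big[\mathbf 1\{x\ne y\}\sqrt{\kappa/2}\,\big]\le\hat q\sqrt{2\eta L}\le\hat q/200.$$

Since $R$ is independent of $(x,y)$, Lemma 5(b) now gives

$$P\Big(x\ne y,\ \sum_{i\in J}\Delta_i(w,w')\le-s/2\Big)\ge\Big(\frac1{20}-\frac1{200}\Big)\hat q. \tag{5}$$

*Step 3: the set $Z$ has little weight.* Put $f_i=g_i(w,w'')+g_i(w',w'')$. We claim that

$$P\Big(x\ne y,\ \sum_{i\in Z}f_i>\gamma\Big)\le\frac{\hat q}{200}. \tag{6}$$

Every element of $Z$ lies outside $A_x$ or outside $A_y$. Thus $Z\subseteq Z_1\cup Z_2$, where

$$Z_1=\big[C\cap(C'\cup A_y)\big]\setminus(H\cup A_x)$$

and $Z_2$ is defined by exchanging the two runs.

Fix an item $z$ with $p_z>0$. For $i\notin H\cup A_z$, average over the second run and over $w''$ to define

$$F_i^z(w_i)=\mathbb E_{w',w''}\Big[\mathbf 1\{y\ne z,\ i\in C'\cup A_y\}\big(g_i^{zy}(w,w'')+g_i^{zy}(w',w'')\big)\Big].$$

Set $F_i^z=0$ for the other attributes, and let $\bar F_i^z$ be the mean of $F_i^z$ under $\mu_i$. Independence of the runs gives

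$$\mathbb E\Big[\mathbf 1\{x\ne y\}\sum_{i\in Z_1}f_i\Big]=\mathbb E\sum_{i\in C}F_i^x(w_i). \tag{7}$$

By (2), $0\le F_i^z\le4\tau$. Hence $Y_i=(F_i^z-2\bar F_i^z)/(4\tau)$ satisfies $\mathbb Ee^{Y_i}\le1$. Apply Observation 2(b), and then Lemma 3(a) with the event $x=z$. Since $P(i\in C\mid x=z)<\tau$ for $i\notin H\cup A_z$, we obtain

$$\mathbb E\Big[\sum_{i\in C}F_i^z(w_i)\ \Big|\ x=z\Big]\le2\tau\sum_i\bar F_i^z+4\tau\ln\frac1{p_z}.$$

To bound $\sum_i\bar F_i^z$, drop the condition $i\in C'\cup A_y$ and condition on $y=z'$. The sum of the $g_i^{zz'}(w,w'')$ has conditional mean at most $M$, because $w$ and $w''$ are independent of $y$. The sum of the $g_i^{zz'}(w',w'')$ has conditional mean at most $2M+\ln(1/p_{z'})$, by Lemmas 5(a) and 3(a). Therefore

$$\sum_i\bar F_i^z\le3M(1-p_z)+h.$$

Averaging over $z$, the quantity in (7) is at most

$$2\tau(3M\hat q+h)+4\tau h\le12\tau M\hat q.$$

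The same bound holds for $Z_2$. By Markov's inequality, the probability in (6) is at most $24\tau M\hat q/\gamma=0.0024\,\hat q$. This proves the claim.

*Step 4: sets of little weight contribute little.* Consider the following four statements:

$$\begin{aligned}
&\textstyle\sum_ig_i(w,w')\le3M;\\
&\textstyle\sum_{i\in H\setminus R}g_i(w,w')\le\gamma\ \Longrightarrow\ \sum_{i\in H\setminus R}\Delta_i(w,w')\le s/8;\\
&\textstyle\sum_{i\in Z}g_i(w,w'')\le\gamma\ \Longrightarrow\ \sum_{i\in Z}\Delta_i(w,w'')\le s/8;\\
&\textstyle\sum_{i\in Z}g_i(w',w'')\le\gamma\ \Longrightarrow\ -\sum_{i\in Z}\Delta_i(w',w'')\le s/8.
\end{aligned}\tag{8}$$

Temporarily replace $(x,y)$ by a fixed pair of items everywhere in (8), including in the definition of $Z$. Each statement then fails with probability at most $e^{-L}$:

- For the first, this is Lemma 5(a).
- For the second, condition on $R$ and apply Lemma 5(c) to the policy that assesses every attribute.
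- For the third, condition on $w'$ and $R$. Then $Z$ is the intersection of a fixed set with $C\cup A_x$, which is assessed by a policy run on $w$. Apply Lemma 5(c) to $(w,w'')$.
- The fourth follows in the same way, with the runs exchanged and $\sigma=-1$.

A union bound over pairs shows that (8) holds for the actual recommendations, except with probability at most $4n^2e^{-L}\le q/500$.

*Step 5: conclusion.* Let $\mathcal G$ be the event that the event in (5) occurs, the event in (6) does not, and (3) and (8) hold. Then

$$P(\mathcal G)\ge0.04\,\hat q-4\varepsilon-q/500\ge q/30.$$

On $\mathcal G$, the set $J$ contributes at most $-s/2$ to the sum in (4). Since $\Delta_i(w,w')=\Delta_i(w,w'')-\Delta_i(w',w'')$, the set $Z$ contributes at most $s/4$. If $\sum_{i\in H}g_i(w,w')\le\gamma$, the set $H\setminus R$ would contribute at most $s/8$, contradicting (4). So on $\mathcal G$,

$$\sum_{i\in H}g_i(w,w')>\gamma,\qquad\sum_ig_i(w,w')\le3M.$$

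Now regard $w,w'$ as the samples of a trial. By (3), on $\mathcal G$ the trial ranks attributes using the pair $(x,y)$. If attribute $i$ has rank $j_i$, monotonicity of $g_i$ in $|\Delta_i|$ gives $j_i\,g_i(w,w')\le3M$. Hence $\sum_{i\in H}1/j_i\ge\gamma/(3M)$.

The normalizing harmonic sum is at most $1+\ln d$. We conclude that

$$\sum_i\lambda_i\delta_i\ \ge\ \tau^2\sum_{i\in H}\lambda_i\ \ge\ \tau^2\cdot\frac q{30}\cdot\frac{\gamma}{3M(1+\ln d)}\ =\ \frac q{K_0}.\qquad\square$$

The inequality of Lemma 6 is linear in the error and in the assessment probabilities. We can therefore sum it over the whole interaction.

**Theorem 7.** *Assume additive utilities and independent attributes. Let*

$$K=K_0+1=O(\log^6(nm)\log d).$$

*For every policy $\pi$ that assesses attributes,*

$$\mathrm{cost}(\mathrm{SPS}_m)\le K\,\mathrm{cost}(\pi)+1000\,m\,\mathrm{err}(\pi),$$

$$\mathrm{err}(\mathrm{SPS}_m)\le\frac Km\,\mathrm{cost}(\pi)+1000\,\mathrm{err}(\pi).$$

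*In particular, $\mathrm{Loss}_m(\mathrm{SPS}_m)\le2K\inf_\pi\mathrm{Loss}_m(\pi)$.*

**Proof.** By Proposition 4, it suffices to prove the first inequality. By averaging, we may assume that $\pi$ is deterministic.

If $\pi$ asks nothing, then $q_0\le2\,\mathrm{err}(\pi)$, and Proposition 4 bounds our cost by $2m\,\mathrm{err}(\pi)$. We may therefore assume $\mathrm{cost}(\pi)\ge1$.

Let $C$ be the set that $\pi$ would assess on the user's true profile. Condition on the history of $\mathrm{SPS}_m$ after $t$ trials. With the known answers substituted, $\pi$ is a deterministic policy for the posterior instance. Let $\varepsilon_t$ be its conditional error and $\delta_{i,t}$ the conditional probability that $i\in C$. Let $\lambda_{i,t}$ be the proposal probabilities of the next trial. Lemma 6 gives

$$q_t\le K_0\sum_i\lambda_{i,t}\delta_{i,t}+1000\,\varepsilon_t+\frac1m. \tag{9}$$

Given the history, the next trial's random choices are independent of the true profile. Thus $\sum_i\lambda_{i,t}\delta_{i,t}$ is the expected amount that this trial spends on attributes in $C$.

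No attribute is assessed twice, so the expected total of these amounts is at most $\mathrm{cost}(\pi)$. Also, $\mathbb E\varepsilon_t=\mathrm{err}(\pi)$. Taking expectations in (9) and summing over $t<m$ gives

$$\mathrm{cost}(\mathrm{SPS}_m)\le K_0\,\mathrm{cost}(\pi)+1000\,m\,\mathrm{err}(\pi)+1.$$

The last term is at most $\mathrm{cost}(\pi)$. □

A trial does not depend on $m$. One sequence of trials therefore serves every penalty, which determines only when to stop. The running time is linear in $m$, and the catalogue need not be enumerated.

### 3.4. Illustrations

**Example 1.** Let $w_1,w_2$ be fair bits with unit costs. Take two items with utilities $0$ and $w_1+w_2-3/2$. After either single assessment, the first item remains an optimal recommendation, both in expected utility and in probability of being best.

A policy that stops when myopic value of information falls below the query cost asks nothing and has loss $m/4$. Assessing $w_1$, and then $w_2$ if necessary, has loss $3/2$. The strategy $\mathrm{SPS}_m$ has loss at most 4 by Proposition 4.

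**Example 2.** Let $w_0$ be uniform on $\{1,\dots,n\}$, and let $w_1,\dots,w_n$ be fair bits. All costs are 1, and

$$u(x_j;w)=w_j-\frac{(j-w_0)\bmod n}{2n}.$$

Unless all bits vanish, the best item is the first one, cyclically from $w_0$, whose bit equals 1. An adaptive policy finds it with at most three assessments in expectation. A fixed questionnaire needs $\Omega(n)$ attributes to bring the error below $1/4$.

Attribute 0 has the smallest effect on utility, but it determines what to ask next. A sampled pair has nonzero disagreement on at most three attributes, namely attribute 0 and the bits of its two items. Each proposal is therefore attribute 0 with probability $\Omega(1/\log n)$, until that attribute has been assessed.

### 3.5. Elicitation with Choice Queries

Users rarely report a parameter exactly. Suppose that $u(x;w)=b(x)+\sum_iw_i\,x[i]$, with real weights having independent atomless priors whose quantiles are available.

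The bound query "is $w_i>v$?" is a comparison of two hypothetical items that differ in attribute $i$ and in a known offset, such as price. More generally, say that a choice query has *width* $r$ if its items differ in at most $r$ attributes, apart from known offsets. In this subsection, $\mathrm{Loss}_m$ charges 1 per choice query.

**Corollary 8.** *In this setting, suppose that each comparison is answered incorrectly, independently, with a fixed probability $\beta<1/2$. There is a policy $\pi'$ that uses only pairwise comparisons of width 1 and satisfies*

$$\mathrm{Loss}_m(\pi')\le O_\beta\big(rK\log^2(ndm)\big)\cdot\mathrm{Loss}_m(\pi)+1$$

*for every policy $\pi$ that uses choice queries of width $r\ge1$ and of any size. The responses to $\pi$ may be noiseless, or follow the constant or logistic noise model of [24].*

**Proof.** These response models depend only on utility differences among the displayed items. Each query of $\pi$ can therefore be simulated with at most $r$ unit-cost assessments.

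Put $\ell=\lceil\log_2(2ndm)\rceil$, and divide each weight's range into $2^\ell$ intervals of equal prior probability. Let $\tilde w_i$ be a prior draw conditioned on the interval containing $w_i$. Then $\tilde w\sim\mu$.

The policy $\pi'$ runs $\mathrm{SPS}_m$ on $\tilde w$. To assess attribute $i$, it locates the interval with $\ell$ bisection steps and then draws $\tilde w_i$. Each step takes a majority of $O_\beta(\log(d\ell m))$ comparisons, so that all majorities are correct except with probability $1/(2m)$.

It remains to compare $x^*(\tilde w)$ with $x^*(w)$. Replace the coordinates one at a time. With the other coordinates fixed, each item is best on an interval of values of coordinate $i$, so there are at most $n-1$ breakpoints. Each replacement changes the best item with probability at most $(n-1)2^{-\ell}$. Hence $P(x^*(\tilde w)\ne x^*(w))\le1/(2m)$.

Put $Q=O_\beta(\log^2(ndm))$ for the number of comparisons per assessment. Increasing the repetitions by a constant factor reduces the probability of any incorrect majority to at most $1/(2(m+dQ))$. A run with an incorrect majority has loss at most $m+dQ$. The two exceptional events thus add at most 1 to the expected loss, and Theorem 7 gives the result. □

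## 4. Elicitation to Zero Minimax Regret

Regret-based elicitation ends with a guarantee that holds for every feasible utility function. We now require such a guarantee, and use the prior only to reduce the expected cost of obtaining it.

### 4.1. Certifying a Recommendation

Assume that $X$ is listed explicitly and that each $\mu_i$ has an explicitly given finite support. Assume also that $b$ and the $u_i$ are integer-valued, and that $|u(x;w)-u(y;w)|\le B$ on the support of $\mu$. Put $\Gamma=\sum_ic_i$.

Let $W$ be the set of profiles in the support that agree with the answers so far. The pairwise max regret

$$\mathrm{PMR}(x,y;W)=\max_{w\in W}\,[u(y;w)-u(x;w)]$$

can be computed one attribute at a time. Define

$$\Phi(x;W)=\sum_{y\ne x}\max\big\{0,\ \mathrm{PMR}(x,y;W)+\mathbf 1\{y\text{ precedes }x\}\big\}.$$

This is an integer between $0$ and $n(B+1)$. It vanishes exactly when $x=x^*(w)$ for all $w\in W$. If the best item is always unique, this says that $x$ has zero max regret.

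**Definition 3.** The *two-phase strategy* runs $\mathrm{SPS}_m$ with $m=\lceil\Gamma^2\rceil$ to obtain a candidate $x$. It then repeatedly assesses the attribute with the largest expected decrease in $\Phi(x;W)$ per unit cost. It stops when $\Phi(x;W)=0$ or all attributes are known.

The second phase is the greedy rule for stochastic covering [12, 15]. That rule needs to be told which item to certify, and the first phase supplies it.

### 4.2. Approximation Guarantees

Let $\mathrm{OPT}$ be the least expected cost of a policy that never errs.

**Theorem 9.** *Under the assumptions of Section 4.1, the two-phase strategy always determines $x^*(w)$. It runs in time polynomial in the input size and $\Gamma$, and its expected cost is*

$$O\big(\log^6(n\Gamma)\log d+\log(n(B+1))\log\Gamma\big)\cdot\mathrm{OPT}.$$

**Proof.** Correctness and running time follow from the definition. If the best item is known initially, neither phase asks anything. Otherwise $\mathrm{OPT}\ge1$.

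By Theorem 7, the first phase costs at most $K\cdot\mathrm{OPT}$. By Proposition 4, its error is at most $\Gamma/m\le1/\Gamma$.

Let $C$ be the set assessed by an optimal deterministic error-free policy. Let $O_t$ be the conditional expectation of $\sum_{i\in C}c_i$ given our history at time $t$. This is a martingale in $[0,\Gamma]$ that starts at $\mathrm{OPT}$. Doob's inequality gives $P(\max_tO_t\ge v)\le\mathrm{OPT}/v$, and integration yields

$$\mathbb E\max_tO_t\le(1+\ln\Gamma)\,\mathrm{OPT}. \tag{10}$$

Consider a time $t$ in the second phase. Let $p_t$ be the posterior probability that $x$ is best, and let $\Phi_t>0$ be the current value of $\Phi$. Let $\phi_i(w_i)$ be the decrease that assessing attribute $i$ alone would produce.

Each assessment subtracts a nonnegative amount from each PMR, and these amounts add. Because $\Phi$ truncates at zero, the decrease produced by a set of attributes is at most the sum of their $\phi_i$.

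If $x$ is best, assessing $C$ certifies this and reduces $\Phi$ to zero. Let $I$ be the greedy choice. Taking conditional expectations and using Observation 2(c), we get

$$p_t\Phi_t\le\sum_iP(i\in C)\,\mathbb E\phi_i\le O_t\,\frac{\mathbb E\phi_I}{c_I}.$$

So $c_I\le2O_t\,\mathbb E[\phi_I/\Phi_t]$ whenever $p_t\ge1/2$.

Since $\Phi$ is a nonincreasing integer, its relative decreases sum to at most $1+\ln(n(B+1))$ along every run. By (10), the expected cost of this phase before $p_t$ first falls below $1/2$ is at most

$$2\big(1+\ln(n(B+1))\big)(1+\ln\Gamma)\,\mathrm{OPT}.$$

Finally, $1-p_t$ is a nonnegative martingale with mean at most $1/\Gamma$. It ever exceeds $1/2$ with probability at most $2/\Gamma$. The remaining cost is at most $\Gamma$, so this event adds at most $2\le2\,\mathrm{OPT}$ in expectation. □

Some logarithmic factor is necessary. The reduction below is of the kind used for evaluating monotone formulas [1].

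**Proposition 10.** *Unless NP = RP, no polynomial-time error-free strategy has ratio $o(\log n)$, even with binary attributes, unit costs and a unique best item.*

**Proof.** Take a set cover instance with elements $1,\dots,N$, with $d\ge2$ sets $S_i$, and with optimum $k$. Let $w_i=0$ with probability $1/d^2$, and $w_i=1$ otherwise. Define $u(x_0;w)=0$ and

$$u(x_j;w)=j-(N+1)\sum_{i:\,j\in S_i}w_i\qquad(1\le j\le N).$$

These utilities are distinct modulo $N+1$, so there are no ties.

The all-ones profile has probability at least $1-1/d$. On that profile, a set of assessments certifies $x_0$ exactly when it is a cover. Assessing an optimal cover, and then everything if a zero appears, shows that $\mathrm{OPT}\le k+1$.

A strategy with ratio $\alpha$, run on the all-ones profile, therefore returns a cover of expected size at most $\alpha(k+1)/(1-1/d)\le4\alpha k$. Approximating set cover within $c\ln N$ is NP-hard for every constant $c<1$ [13]. □

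## 5. Future Directions and Extensions

Our loss counts every item other than the best as an error. A policy that is content with a nearly best item may need far fewer queries, and we prove no ratio against such a policy. Nor do we treat policies that only have to place the best item in a recommendation set of size $k$. Step 1 of Lemma 6 uses the fact that a transcript predicts a single item.

Independence and locality of queries are both used essentially. With correlated attributes, two runs cannot be combined as in Step 1. For comparisons of full profiles, the factor $r$ in Corollary 8 can be as large as $d$.

There is a wide gap between our exponents and the lower bound of Proposition 10. The dependence on $\log n$ also makes the guarantee uninformative when the catalogue is exponential in $d$. Finally, we have not evaluated the strategy empirically. A comparison with myopic value of information and the current solution strategy would be a natural next step.

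## 6. Conclusions

Viappiani and Boutilier showed that a recommendation set can identify the best next query. We have shown that, for additive utilities with independent priors, randomly drawn recommendation pairs can guide an entire interaction. When queries assess single attributes and the goal is the best item, the resulting strategy is within a polylogarithmic factor of the optimal adaptive policy, for every catalogue and all marginal distributions. The reason is that the attributes on which two sampled users disagree most overlap with those that any accurate policy must examine.
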